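\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\V}{\mathcal{V}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\unif}{\stackrel{{\scriptscriptstyle ?}}{=}}
\newcommand{\sh}[2]{\mathit{sh}_{#1}(#2)}

\begin{document}
\title{Schematic Unification: Undecidability and a Decidable Fragment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Schematic Unification: Undecidability and a Decidable Fragment}
\institute{}
\maketitle

\begin{abstract}
Schematic unification asks whether a finite set of equations over indexed
variables stays unifiable however often a recursive substitution is applied to
it. The main result of Cerna's \emph{Schematic Unification} is an algorithm for
uniform problems that is stated to be terminating, sound, and complete on
$\infty$-stable problems. We show that this result cannot be proved at its
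stated strength: no algorithm is both sound and complete on $\infty$-stable
problems, even among primitive ones. We then give a short proof of a restricted
replacement. Our algorithm is terminating and sound on all uniform problems. It
is complete when the schema is \emph{separated}, as every primitive schema
without mutual recursion is, and the stores, taken before normalization, obey a
given bound on term depth and on the number of variable classes. Neither bound
can be omitted.
\end{abstract}

\section{Introduction}
Consider the equation $L_0\unif R_0$ together with the rules
\[
L_i\mapsto f(X_i,L_{i+1}),\qquad R_i\mapsto f(Y_i,f(Z_i,R_{i+1})).
\]
Repeated unfolding produces two lists, one growing twice as fast as the other.
Unifying them forces $X_{2k}=Y_k$ and $X_{2k+1}=Z_k$. Thus rules that only add
$1$ to an index can nevertheless multiply it.

Problems of this kind come from the analysis of inductive proofs by
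resolution~\cite{CLL21}; a special case was studied in~\cite{Cerna21}. The main
result of Cerna~\cite[Theorems~6--8]{Cerna23} is an algorithm for
\emph{uniform} problems which is stated to terminate, to accept only problems
all of whose unfoldings are unifiable, and to accept every such problem that is
\emph{$\infty$-stable}. Stability limits the number of variables in the
\emph{store}, the set of bindings that matter for later unfoldings, after the
store has been normalized and simplified.

We do not reprove that result as stated, because it is false. Multiplying indices
as above, we simulate counter machines and show that no algorithm has the last
two properties (Theorem~\ref{thm:no}). The two conjectures of~\cite{Cerna23}
fail as well. What we prove instead is a restricted version
(Theorems~\ref{thm:term}--\ref{thm:compl}). The termination argument
of~\cite{Cerna23} rests on bounds for the depth and the number of variables of
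the normalized store. We ask for these two bounds on the store itself. For
completeness we also assume that the schema is separated
(Definition~\ref{def:sep}). This includes all primitive schemata without mutual
recursion; in~\cite{Cerna23}, stability is defined for primitive problems and
mutual recursion is left to future work. No lemma of~\cite{Cerna23} is used in
our proofs.

Sections~\ref{sec:prelim} and~\ref{sec:schematic} fix the definitions.
Section~\ref{sec:no} proves the impossibility result. Section~\ref{sec:props}
establishes the properties of stores on which the algorithm of
Section~\ref{sec:alg} depends, and Section~\ref{sec:concl} lists open questions.

\subsection{Related work}
Unifying lists of different speeds to obtain equations $X_{ai+b}=X_{a'i+b'}$ is
a device of Devienne, Leb\`egue and Routier~\cite{DLR93,DLPRW96}. They used it
to encode Conway's iterations~\cite{Conway72} in one binary Horn clause. Making
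such an iteration decreasing, so that halting becomes a disagreement between two
everywhere defined sequences, is the method of Grabmayer et
al.~\cite[Section~7]{GEHKM12} for stream specifications. Section~\ref{sec:no}
combines these two ideas. Our addition is an encoding by primitive schemata in
which the quantity measured by $\infty$-stability is constant. Undecidability
was already known for schematic terms that can define all primitive recursive
functions~\cite{LL24}.

Our algorithm keeps the plan of~\cite{Cerna23}: unfold until a state repeats,
and run a separate occurs check outside the store. The simplification is the
choice of state, which is the most general unifier restricted to a moving window
of variables. It removes the need for normalization, for computing one store
from the previous one, for accumulating irrelevant bindings, and for searching
for a map between stores.

\section{Preliminaries}\label{sec:prelim}
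A variable $X_i$ consists of a symbol $X$ and an index $i\in\mathbb{N}$. We
write $\V(\cdot)$ for the set of variables of a term or of a set of equations.
Variables and constants have depth $1$. The term $\sh{d}{t}$ results from adding
$d$ to every index in $t$. We abbreviate $f(t_1,f(t_2,\dots f(t_k,t)\dots))$ by
$[t_1,\dots,t_k\mid t]$.

A substitution is any map from variables to terms. Substitutions are written
postfix and composed from left to right. Unifiability of a finite set of
equations is decidable. If the set is unifiable, one can compute a most general
unifier (mgu) $\mu$ that involves only its variables and function symbols and
satisfies $\theta=\mu\theta$ for every unifier $\theta$~\cite{BS01}.

A \emph{two-counter machine} has finitely many states, among them an initial
state $q_0$ and a halting state $h$. In each state other than $h$, it either
increments a counter and changes state, or branches on whether a counter is zero
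and decrements it if it is not. Halting from empty counters is
undecidable~\cite[Chapter~14]{Minsky67}. Hence the non-halting machines are not
recursively enumerable.

\section{Schematic Unification and Stores}\label{sec:schematic}
The definitions in this section are those of~\cite{Cerna23}, in lighter
notation.

\begin{definition}[Substitution Schema]
A \emph{schema} $\Theta$ assigns a term $t_X$, the \emph{base} of $X$, to each
symbol $X$ of a finite set $\mathit{dom}(\Theta)$. Variables with these symbols
are \emph{$\Theta$-variables}, and all others are \emph{ordinary}. As a
substitution, $\Theta$ maps each $\Theta$-variable $X_i$ to $\sh{i}{t_X}$ and
fixes the ordinary variables. It is \emph{uniform} if each $t_X$ contains at
most one symbol of $\mathit{dom}(\Theta)$ and contains $X$ with at most one
index. If $X_d$ then occurs in $t_X$, we call $X$ \emph{recursive} with
\emph{step} $d$. A uniform schema is \emph{primitive} if all steps are $0$ or
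$1$.
\end{definition}

\begin{definition}[Schematically Unifiable]
A \emph{problem} is a pair $(\U,\Theta)$ with $\U$ a finite set of equations.
Its \emph{instances} are $\U^n=\U\Theta^n$ for $n\geq0$. It is
\emph{schematically unifiable} if every instance is unifiable.
\end{definition}
If $\U^{n+1}$ is unifiable, then so is $\U^n$. We write $\mu_n$ for the mgu of a
unifiable $\U^n$. The next definition describes the outcome of
$\Theta$-unification~\cite[Section~4 and Table~1]{Cerna23} on such an instance.

\begin{definition}[Store]
Let $\U^n$ be unifiable. Its \emph{closure} is the least superset closed under
symmetry, decomposition, and the rule deriving $r\unif s$ from $x\unif r$ and
$x\unif s$, where $x$ is a variable. A \emph{binding} of a variable $y$ is an
equation $y\unif r$ of the closure with $r\neq y$. The \emph{store} $S_n$ is the
least set that contains every binding $y\unif r$ for which one of the following
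holds:
\begin{description}
\item[(S1)] $y$ is a $\Theta$-variable and $r$ is not an ordinary variable;
\item[(S2)] $y$ is ordinary, and $y\in\V(S_n)$ or $r$ is a left side in $S_n$;
\item[(S3)] $y$ is ordinary and occurs in $z\Theta^k$ for some $k\geq0$ and some
$\Theta$-variable $z\in\V(S_n)$.
\end{description}
\end{definition}

\begin{definition}[$\infty$-Stability]\label{def:stable}
Let $(\U,\Theta)$ be primitive. For a unifiable instance $\U^n$ we use three
objects.
\begin{itemize}
\item The \emph{simplifying substitution} $\sigma_n$ maps each class of
variables that $S_n$ equates in both directions to one of its members.
\item The \emph{normalized store} $\overline{S_n}$ results from folding the
outermost subterms of the form $L_d\Theta^k$, with $d,k>0$ and
$L\in\mathit{dom}(\Theta)$, back to $L_d$ in all right sides.
\item $I_n$ is the set of ordinary variables outside $\V(S_n)$ that occur in an
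unstored binding with ordinary left side.
\end{itemize}
Put $v_n=|\V(\overline{S_n}\sigma_n)|-|I_n|$. The problem is
\emph{$\infty$-stable} if $\min_{0\leq k\leq s}v_n/v_k\leq1$ for every
$n\geq s$ such that $\U^n$ is unifiable.
\end{definition}
Here $s$ is the threshold of~\cite[Definitions~16 and~17]{Cerna23}, a maximum of
certain indices and term depths. We use only that $s\geq1$.

\begin{example}\label{ex:unstable}
Take $L_0\unif R_0$ with $L_i\mapsto f(X_{i+1},L_{i+1})$ and
$R_i\mapsto f(g(X_i),R_{i+1})$. Every instance is unifiable. The bindings of
$\U^n$ are $L_n\unif R_n$, its converse, and $X_{k+1}\unif g(X_k)$ for $k<n$.
The first two are stored by (S1), the binding of $X_n$ by (S3), and the others
by (S2). So $v_0=1$ and $v_n=n+2$ for $n\geq1$. This primitive problem is not
$\infty$-stable, contrary to~\cite[Conjecture~1]{Cerna23}.
\end{example}

\section{Insufficiency of $\infty$-Stability}\label{sec:no}
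From a two-counter machine $M$ we build a primitive problem. If $M$ halts, the
problem is not schematically unifiable. Otherwise it is both schematically
unifiable and $\infty$-stable.

\subsection{Simulating a Counter Machine}
Let a positive integer $m$ represent the counter values given by the exponents
of $2$ and $3$ in $m$. A step of $M$ from a state $q\neq h$ leads to a state
$q'$ and multiplies $m$ by some $\lambda\in\{2,3,\frac12,\frac13,1\}$. Both $q'$
and $\lambda$ depend only on $q$ and $m\bmod 6$. We let each step consume a
factor $7$, and add a state $o$ to be entered when none is left. For $m=42k+r$
with $k\geq 0$ and $1\leq r\leq42$, define
\[
G(q,m)=\begin{cases}
(q',\lambda m/7)&\text{if $q\notin\{h,o\}$ and $7\mid r$},\\
(h,k+1)&\text{if $q=h$},\\
(o,k+1)&\text{otherwise}.
\end{cases}
\]
The second component strictly decreases unless $m=1$. Hence every orbit of $G$
ends in one of the two fixed points $(h,1)$ and $(o,1)$.

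\begin{lemma}\label{lem:orbit}
$M$ halts iff, for some $k$, the orbit of $(q_0,42k+7)$ ends in $(h,1)$.
\end{lemma}
\begin{proof}
Write $42k+7=7^tu$ with $t\geq1$ and $u$ coprime to $42$. Every $t\geq1$ arises,
since $7^{t-1}\equiv1\pmod 6$. The orbit follows the run of $M$ from empty
counters until it reaches $h$ or has made $t$ steps. If it has not reached $h$
by then, it moves to $o$. So it ends in $(h,1)$ iff $M$ halts within $t$
steps.\qed
\end{proof}

For each pair $(q,r)$ there are a state $q'$ and integers $1\leq p\leq w<42$
with
\[
G(q,42k+r)=(q',wk+p)\qquad\text{for all }k\geq0.
\]
Indeed, take $w=6\lambda$ and $p=\lambda r/7$ in the first case of the
definition, and $w=p=1$ in the others. Let $E$ consist of these tuples
$(q,r,q',w,p)$ and the additional tuple $e^*=(q_0,7,o,1,1)$.

For every $e=(q,r,q',w,p)\in E$, the schema $\Theta_M$ has the two rules
\begin{align*}
L^e_i&\mapsto[D^{e,1}_i,\dots,D^{e,p-1}_i,\ X^{q,r}_i,\
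              D^{e,p+1}_i,\dots,D^{e,w}_i\mid L^e_{i+1}],\\
R^e_i&\mapsto[X^{q',1}_i,\dots,X^{q',42}_i\mid R^e_{i+1}].
\end{align*}
The symbols $X^{q,r}$ and $D^{e,l}$ are ordinary, so $\Theta_M$ is primitive.
Write $x(q,42k+r)$ for $X^{q,r}_k$. With distinct constants $a$ and $b$, put
\[
\U_M=\{L^e_0\unif R^e_0\mid e\in E\}\cup\{x(h,1)\unif a,\ x(o,1)\unif b\}.
\]

\begin{lemma}\label{lem:reduction}
$(\U_M,\Theta_M)$ is schematically unifiable iff $M$ does not halt.
\end{lemma}
\begin{proof}
Let $n\geq1$. After $n$ unfoldings, the two lists for $e=(q,r,q',w,p)$ have $wn$
and $42n$ entries. Their equation decomposes into
\begin{align}
x(q,42k+r)&\unif x(q',wk+p)&&(k<n),\label{eq:x}\\
D^{e,l}_k&\unif x(q',wk+l)&&(k<n,\ 1\leq l\leq w,\ l\neq p),\label{eq:d}\\
L^e_n&\unif\rlap{$[x(q',wn+1),\dots,x(q',42n)\mid R^e_n]$.}\label{eq:l}
\end{align}
The ordinary variables of $\U_M^n$ are the $x(q,m)$ with $m\leq42n$ and the
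$D^{e,l}_k$ with $k<n$. Each left side in (\ref{eq:d}) and (\ref{eq:l}) occurs
only once in the decomposed system.

The equations (\ref{eq:x}) for $e\neq e^*$ are exactly $x(q,m)\unif x(G(q,m))$
for all $q$ and all $m\leq42n$. With (\ref{eq:d}), they divide the ordinary
variables into two classes, those of $x(h,1)$ and of $x(o,1)$, according to
where the orbits end. The equations (\ref{eq:x}) for $e^*$ link $x(q_0,42k+7)$
to the second class for each $k<n$.

If one of these variables lies in the first class, then $a\unif b$ follows and
$\U_M^n$ is not unifiable. Otherwise we map the two classes to $a$ and $b$ and
solve (\ref{eq:l}) for $L^e_n$. Lemma~\ref{lem:orbit} completes the proof.\qed
\end{proof}

\subsection{Counting Variables}
\begin{lemma}\label{lem:stable}
If $M$ does not halt, then $v_n=|\V(S_n\sigma_n)|$ for all $n$. This number is
$|E|+2$ for $n=0$ and $2|E|+2$ for $n\geq1$. In particular, $(\U_M,\Theta_M)$ is
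$\infty$-stable.
\end{lemma}
\begin{proof}
Let $n\geq1$. By the preceding proof, the bindings are the equations
(\ref{eq:l}), the equations between distinct members of one class, and the
equations of each member with the constant of its class. Since $w<42$, the right
side of (\ref{eq:l}) is not a variable, so (S1) stores it. The tuples with $q=h$
and $q=o$ thereby put $x(h,42n)$ and $x(o,42n)$ into $\V(S_n)$. By (S2) the
bindings of these two variables are stored, and they mention every ordinary
variable of the instance. By (S2) again, all bindings are stored. Thus
$I_n=\emptyset$.

The substitution $\sigma_n$ leaves two ordinary variables and identifies no
$\Theta$-variables. Each equation (\ref{eq:l}) contributes $L^e_n$ and exactly
one variable with symbol $R^e$, both before and after normalization. The total
is $2|E|+2$.

For $n=0$, (S1) stores each $L^e_0\unif R^e_0$ in both directions, and (S3)
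stores the two remaining bindings. The total is $|E|+2$. So all ratios in
Definition~\ref{def:stable} are defined, and $v_n/v_1=1$ for every
$n\geq s\geq1$.\qed
\end{proof}
The appendix of~\cite{Cerna23} computes with
$|\V(\U^n)|-|\mathit{dom}(\sigma_n)|-|I_n|$ in place of $v_n$. The two
quantities agree here, because every variable of the instance occurs in the
store.

\begin{theorem}[Impossibility]\label{thm:no}
No algorithm on primitive problems, terminating or not, accepts only
schematically unifiable problems while accepting all that are schematically
unifiable and $\infty$-stable. In particular, schematic unifiability of
primitive problems is undecidable.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:reduction} and~\ref{lem:stable}, such an algorithm would
accept $(\U_M,\Theta_M)$ iff $M$ does not halt. The non-halting machines would
then be recursively enumerable.\qed
\end{proof}
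Hence Theorems~7 (soundness) and~8 (completeness) of~\cite{Cerna23} cannot both
hold, and no sound algorithm has the unrestricted completeness conjectured
there. The construction also shows what stability overlooks. The right side of
(\ref{eq:l}) is a queue of $(42-w)n$ variables, and later instances depend on
the class of each. Normalization folds the queue away, and $\sigma_n$
trivializes the equations that record the classes. So
$\overline{S_n}\sigma_n$ stays small while the information it omits grows.

\section{Properties of Stores}\label{sec:props}
We exclude such queues by measuring the store before normalization.

\begin{definition}[Bounded]
Let $B\geq1$. The store $S_n$ is \emph{$B$-bounded} if its terms have depth at
most $B$ and $|\V(S_n\sigma_n)|\leq B$, with $\sigma_n$ formed as in
Definition~\ref{def:stable}. A problem is \emph{$B$-bounded} if the stores of
all its unifiable instances are.
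\end{definition}

\begin{definition}[Separated]\label{def:sep}
A uniform schema is \emph{separated} if \emph{(i)} it has no mutual recursion,
that is, the relation ``$Y$ occurs in $t_X$'' has no cycle through two or more
symbols, and \emph{(ii)} the bases of recursive symbols with different positive
steps share no variable symbol.
\end{definition}
Condition (ii) is vacuous for primitive schemata. For the rest of this section
$\Theta$ is separated.

\subsection{A Moving Window}\label{sec:window}
Replacing $\U$ by one of its instances does not change the answer and preserves
$B$-boundedness. We use this to \emph{prepare} the problem.

After $|\mathit{dom}(\Theta)|$ unfoldings, every $\Theta$-variable present has a
recursive symbol, by (i) and uniformity. For such a variable $z$, of step
$d(z)$, the only $\Theta$-variable in $z\Theta$ is $\sh{d(z)}{z}$. Its
\emph{future} is
\[
F(z)=\bigcup_{k\geq0}\V(z\Theta^k)
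    =\{\sh{k\,d(z)}{x}\mid x\in\{z\}\cup\V(z\Theta),\ k\geq0\}.
\]
The futures of step $0$ are finite and unchanged by unfolding, while the least
index in any other future grows. Together with (ii), this lets us unfold until
the $\Theta$-variables present have disjoint futures whenever their steps
differ. From now on $\U$ denotes the resulting instance.

Let $\Z$ be the set of $\Theta$-variables of $\U$. Put
$F(A)=\bigcup_{z\in A}F(z)$ for $A\subseteq\Z$, and $F=F(\Z)$. By disjointness,
\[
x\pi=\sh{d(z)}{x}\qquad(z\in\Z,\ x\in F(z))
\]
defines an injective map on $F$. It sends each $F(z)$ into itself and commutes
with $\Theta$ on terms over $F$. The $\Theta$-variables of $\U^n$ are the
$z\pi^n$ with $z\in\Z$.

\begin{definition}[State]
Let $c$ be the largest index in $\U\cup\U\Theta$, or $0$ if there is none. The
\emph{window} $W$ is the finite set of variables in $F$ of index at most $c$.
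For unifiable $\U^n$ put
\[
x\varphi_n=x\pi^n\mu_n\quad(x\in F),\qquad
H_n=\bigcup_{k\geq0}\V(S_n\Theta^k),\qquad
A_n=\{z\in\Z\mid z\pi^n\in H_n\}.
\]
The members of $\Z\setminus A_n$ are \emph{passive} at $n$. The \emph{state} of
$\U^n$ consists of $A_n$ and the tuple $(x\varphi_n)_{x\in W\cap F(A_n)}$, the
tuple being taken up to a bijective renaming of its variables.
\end{definition}
The state is computable from the explicit description of the futures. Nothing is
lost outside the window:
\begin{equation}\label{eq:window}
\text{for $x\in F\setminus W$, $x\varphi_n$ is a variable occurring in no
$x'\varphi_n$ with $x'\neq x$.}
\end{equation}
To see this, suppose that $x\in F$ and $x\pi^n\in\V(\U^n)$. Either
$x\pi^n\in\V(\U)$, or $x\pi^n=y\pi^k$ for some $k<n$, $z\in\Z$ and
$y\in\V(z\Theta)$, in which case $y=x\pi^{n-k}$. Since $\pi$ does not lower
indices, $x\in W$ in both cases. For $x\notin W$, then, $\mu_n$ does not involve
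$x\pi^n$, and (\ref{eq:window}) follows from the injectivity of $\pi$.

\begin{example}\label{ex:state}
Take $L_0\unif f(Y_0,f(Y_1,Y_0))$ with
$L_i\mapsto f(f(X_i,f(X_{i+1},X_i)),L_{i+1})$, as in~\cite[Example~9]{Cerna23}.
No unfolding is needed to prepare it, and $W=\{L_0,L_1,X_0,X_1\}$. For $n=0,1,2$
we have $A_n=\{L_0\}$, with the tuples
\begin{gather*}
(f(Y_0,f(Y_1,Y_0)),\ L_1,\ X_0,\ X_1),\\
(f(Y_1,f(X_0,f(X_1,X_0))),\ L_2,\ X_1,\ X_2),\\
(f(X_0,f(X_1,X_0)),\ L_3,\ X_2,\ X_3).
\end{gather*}
So $\U^0$ and $\U^2$ have the same state.
\end{example}

\subsection{Bounding the State}
Call a variable \emph{free} if none of its bindings has a non-variable right
side. The following fact is standard (compare~\cite{BS01}); we include a proof
for our form of closure.

\begin{lemma}\label{lem:free}
Let $\U^n$ be unifiable. If $x$ is free, then $x\mu_n$ is a variable. If
$x\neq y$ are free and $x\mu_n=y\mu_n$, then $x\unif y$ is a binding.
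\end{lemma}
\begin{proof}
The bindings between variables partition the variables into classes, and members
of a class have the same non-variable right sides. Define $\theta$ on each class
as follows. If the class is free, its value is a chosen member. Otherwise its
value is $t_0\theta$ for a chosen non-variable right side $t_0$. This recursion
is well founded, since $\mu_n$ unifies the closure and so gives smaller values
to the variables of $t_0$.

By induction on the size of $r\mu_n$, $\theta$ unifies each equation $r\unif t$
of the closure. If neither side is a variable, decompose. If both are, they lie
in one class. If only one is, say $r$, apply the first case to $t_0\unif t$,
where $t_0$ was chosen for the class of $r$. Hence $\theta=\mu_n\theta$, which
gives both claims.\qed
\end{proof}

\begin{lemma}\label{lem:values}
Let $\U^n$ be unifiable.
\begin{enumerate}
\item[(a)] The terms $z\varphi_n$ with $z$ passive are distinct variables, and
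none of them occurs in $x\varphi_n$ for $x\in F(A_n)$.
\item[(b)] If $S_n$ is $B$-bounded, then $x\varphi_n$ has depth at most $B^2$
for $x\in F(A_n)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $F(A_n)\pi^n\subseteq H_n$. By (S1)--(S3), a binding $y\unif r$ with
$y\in H_n$ is stored whenever $r$ is not an ordinary variable. So if $y\in H_n$
is not free, then $y\mu_n=t\mu_n$ for a stored binding $y\unif t$ with $t$ not a
variable. The variables of $t$ lie in $H_n$ and have smaller values. Thus
$y\mu_n$ is obtained by expanding stored bindings until only free variables of
$H_n$ remain, and then applying $\mu_n$. By Lemma~\ref{lem:free}, this last step
replaces variables by variables.

(a) Let $z$ be passive and $u=z\pi^n$, so that $u\notin H_n$. By (S1), $u$ is
bound only to ordinary variables. Lemma~\ref{lem:free} gives the first claim. If
the second failed, we would have $u\mu_n=y\mu_n$ for a free $y\in H_n$. Then
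$y\unif u$ would be a binding, hence stored, contradicting $u\notin H_n$.

(b) The variables expanded along one branch have different values, so $\sigma_n$
does not identify them. There are therefore at most $B$ of them, and each
expansion adds at most $B-1$ to the depth.\qed
\end{proof}

\subsection{Repeating a State}
A passive variable can still cause a failed occurs check when it is unfolded.
For $z,z'$ passive at $n$, write $z\to_n z'$ if $z'\varphi_n$ occurs in
$x\varphi_n$ for some ordinary $x\in F(z)$. By (\ref{eq:window}), only $x\in W$
need be tried, so this relation is computable.

\begin{lemma}\label{lem:cycle}
If $\U^n$ is unifiable and $\to_n$ has a cycle, then some instance is not
unifiable.
\end{lemma}
\begin{proof}
Choose $k$ such that each edge $z\to_nz'$ of the cycle has its witness $x$ in
$\V(z\Theta^k)$. Suppose that $\nu$ unifies $\U^{n+k}$. Then $\theta=\Theta^k\nu$
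unifies $\U^n$, so $\theta=\mu_n\theta$. The term $z\Theta^k$ contains both $x$
and a $\Theta$-variable. Hence $z\pi^n\theta=z\Theta^k\pi^n\nu$ properly contains
$x\pi^n\nu=x\varphi_n\theta$, which contains $z'\varphi_n\theta=z'\pi^n\theta$.
So sizes strictly decrease around the cycle, a contradiction.\qed
\end{proof}

\begin{lemma}\label{lem:pump}
Let $\U^m$ and $\U^n$ be unifiable with the same state, and let $\to_n$ be
acyclic. For every $k\geq0$, if $\U^{m+k}$ is unifiable, then so is $\U^{n+k}$.
\end{lemma}
\begin{proof}
Let $A=A_m=A_n$ and let $\nu$ unify $\U^{m+k}$. By equality of the states and
(\ref{eq:window}), some $\rho_0$ satisfies $x\varphi_n\rho_0=x\varphi_m$ for all
$x\in F(A)$. As $\Theta^k\nu$ unifies $\U^m$, it equals $\mu_m\Theta^k\nu$. So
$\rho=\rho_0\Theta^k\nu$ satisfies
\begin{equation}\label{eq:copy}
x\varphi_n\rho=x\pi^m\Theta^k\nu\qquad(x\in F(A)).
\end{equation}
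Let $\nu'$ map every ordinary variable $y$ to $y\mu_n\rho$, and every
$\Theta$-variable $x\pi^n$ with $x\in F$ to $x\pi^m\nu$. It suffices to achieve
\begin{equation}\label{eq:goal}
z\varphi_n\rho=z\Theta^k\pi^n\nu'\qquad(z\in\Z).
\end{equation}
For then $\mu_n\rho$ and $\Theta^k\nu'$ agree on all variables of $\U^n$, so
$\nu'$ unifies $\U^{n+k}$.

For passive $z$, we take (\ref{eq:goal}) as a new definition of $\rho$ at the
variable $z\varphi_n$, changing $\nu'$ accordingly. The right side depends on
$\rho$ only through $x\varphi_n\rho$ for ordinary $x\in F(z)$. Among the values
being redefined, it therefore uses only those at $z'\varphi_n$ with $z\to_nz'$.
As $\to_n$ is acyclic, the definition is well founded. By
Lemma~\ref{lem:values}(a), it concerns distinct variables and preserves
(\ref{eq:copy}).

Now $\pi^n\nu'$ and $\pi^m\nu$ agree on $F(A)$: on $\Theta$-variables by
definition, and on ordinary variables by (\ref{eq:copy}). For $z\in A$ we obtain
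\[
z\Theta^k\pi^n\nu'=z\Theta^k\pi^m\nu=z\pi^m\Theta^k\nu=z\varphi_n\rho,
\]
which is the remaining case of (\ref{eq:goal}).\qed
\end{proof}

\section{Unifiability of Bounded Separated Problems}\label{sec:alg}
The algorithm $\mathit{Check}(\U,\Theta,B)$ takes a uniform problem and a bound
$B\geq1$. If $\Theta$ is not separated, it returns \textsf{unknown}. Otherwise
it prepares the problem as in Section~\ref{sec:window} and performs the following
steps for $n=0,1,2,\dots$
\begin{enumerate}
\item If $\U^n$ is not unifiable, or $\to_n$ has a cycle, return \textsf{no}.
\item If $S_n$ is not $B$-bounded, return \textsf{unknown}.
\item If $\U^n$ has the same state as some $\U^m$ with $m<n$, return
\textsf{yes}.
\end{enumerate}

\begin{theorem}[Termination]\label{thm:term}
$\mathit{Check}$ terminates for every uniform problem and every $B\geq1$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:values}(b), a state reaching Step~3 consists of a subset of
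$\Z$ and at most $|W|$ terms of depth at most $B^2$ over the function symbols of
the input. Up to renaming there are finitely many such states.\qed
\end{proof}

\begin{theorem}[Soundness]\label{thm:sound}
If $\mathit{Check}$ returns \textsf{yes} on a uniform problem, then the problem
is schematically unifiable. If it returns \textsf{no}, then it is not.
\end{theorem}
\begin{proof}
The second claim follows from Lemma~\ref{lem:cycle}. Suppose that Step~3
succeeds for $m<n$. By Step~1, $\U^0,\dots,\U^n$ are unifiable and $\to_n$ is
acyclic. For $j>n$, Lemma~\ref{lem:pump} derives the unifiability of $\U^j$ from
that of $\U^{j-(n-m)}$. Induction on $j$ finishes the proof.\qed
\end{proof}

\begin{theorem}[Completeness]\label{thm:compl}
If $\Theta$ is separated and $(\U,\Theta)$ is $B$-bounded and schematically
unifiable, then $\mathit{Check}(\U,\Theta,B)$ returns \textsf{yes}.
\end{theorem}
\begin{proof}
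The algorithm terminates. The hypotheses exclude \textsf{unknown}, and soundness
excludes \textsf{no}.\qed
\end{proof}

The bound need not be known in advance. Trying $B=1,2,\dots$ until the answer is
not \textsf{unknown} decides every separated problem that is $B$-bounded for
some $B$. Both parts of boundedness are needed.

\begin{proposition}
If either the depth bound or the variable bound is removed from the definition
of $B$-bounded, then no algorithm satisfies Theorems~\ref{thm:sound}
and~\ref{thm:compl}, even on primitive separated problems.
\end{proposition}
\begin{proof}
In each case we give problems, with a computable $B$, on which such an algorithm
would accept exactly when $M$ does not halt. If the depth bound is removed, take
$(\U_M,\Theta_M)$ and $B=2|E|+2$, by Lemmas~\ref{lem:reduction}
and~\ref{lem:stable}.

If the variable bound is removed, let $P^1,\dots,P^l$ be the symbols of
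$\mathit{dom}(\Theta_M)$ and $t_1,\dots,t_l$ their bases. Make these symbols
ordinary, add $J_0\unif K_0$ to $\U_M$, and use the schema
\[
J_i\mapsto[P^1_i,\dots,P^l_i\mid J_{i+1}],\qquad
K_i\mapsto[\sh{i}{t_1},\dots,\sh{i}{t_l}\mid K_{i+1}].
\]
The two lists grow equally fast. So instance $n$ decomposes into $\U_M$, the
equation $J_n\unif K_n$, and the equations $P^j_i\unif\sh{i}{t_j}$ for $i<n$.
Every binding is between subterms of these equations, so the stores have depth
at most $B=43$. Eliminating the $P^j_i$ with $i<n$ turns $\U_M$ into $\U_M^n$.
Hence the new problem is schematically unifiable iff $M$ does not halt.\qed
\end{proof}

\section{Conclusion}\label{sec:concl}
Primitive schematic unification is undecidable, and no sound algorithm is
complete on its $\infty$-stable problems. For separated schemata, termination,
soundness and completeness are obtained together once the stores are bounded
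before normalization. Boundedness is sufficient for a decidable class, but it
excludes some harmless problems, such as the one opening this paper and
Example~\ref{ex:unstable}. We leave open whether a natural decidable class
contains these along with the bounded problems, and whether separation can be
dropped from Theorem~\ref{thm:compl} with a modified algorithm.

\end{document}
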